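# WHICH FUNCTIONS OF MARTINGALE RESIDUALS IDENTIFY THE CENTRAL SUBSPACE FOR TIME-TO-EVENT DATA?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The squared martingale residual has been proposed as a cross-validation loss for estimating the central subspace of a right-censored outcome. We ask which losses of this residual can identify the subspace over a finite follow-up period. The squared loss cannot. Its population risk is the same for every subspace, and in an explicit example the resulting estimator converges to the direction orthogonal to the truth. We then classify all continuous losses that are continuously differentiable on the nonpositive half-line. Such a loss identifies the subspace in every model if and only if censoring is independent of the covariates and an explicit transform of the loss is strictly decreasing. The missing information is carried by the signed area between two residual paths. This leads to a pairwise criterion that allows covariate-dependent censoring and needs no censoring model or smoothing in time. Under smoothness, trimming, and rank conditions, the selected fit adapts to the unknown dimension and smoothness. When the smoothness matches the order of the kernel, the selected dimension is consistent. With further smoothness, the same criterion at a smaller bandwidth gives a root-$n$ asymptotically normal estimator of the subspace.

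*Key words and phrases:* Central subspace, covariate-dependent censoring, cross-validation, Lévy area, martingale residual, structural dimension.

## 1. Introduction

When a survival time depends on many covariates and no regression model is trusted, one may look for a few linear combinations that retain all of the information about the outcome. This is the aim of sufficient dimension reduction (Li (1991)). The conditional cumulative hazard can then be estimated by smoothing over these combinations (Beran (1981)). The analyst must choose the number of combinations, their coefficients, and a bandwidth.

For uncensored outcomes, Huang and Chiang (2017) made all three choices with one cross-validation criterion. For censored outcomes, Xia, Zhang and Xu (2010) and Lu and Li (2011) used inverse weighting. Sun et al. (2019) and Zhao, Ma and Lu (2022) avoided a censoring model and obtained root-$n$ estimators from estimating equations for a given dimension. The latter reach the efficiency bound with a hazard estimator that is smoothed in time. Huang and Chan (2020) proposed to make all three choices by minimizing the squared leave-one-out martingale residual of Beran's estimator. Their criterion is attractive because it involves neither censoring weights nor smoothing in time.

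Their proposal presumes that a better subspace leaves a smaller residual. In this article, we ask for which measures of size this is true, and obtain three results.

First, it is false for the square. The population criterion of Huang and Chan (2020) is exactly constant over all subspaces of all dimensions, because a cross term omitted from their risk decomposition cancels the signal. In a two-covariate example, their estimator converges to the direction orthogonal to the central subspace.

Second, for each fixed joint law of the covariates and the censoring time, we classify all losses with mild regularity. Under covariate-independent censoring, the cube and the exponential of the residual identify the central subspace, whereas no power $|x|^r$ with $r\ge1$ does so in every model. Under any covariate-dependent censoring law, every loss either has constant risk or, for some hazard, strictly prefers the model without covariates to the true model.

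Third, the discrepancy that Huang and Chan (2020) meant to estimate is recovered exactly by adding the signed area between two residual paths. Under the regularity conditions of Section 4, the corrected criterion selects the dimension consistently and adapts to the smoothness. At a smaller bandwidth, it gives an asymptotically normal estimator of the subspace.

Several ingredients are classical. The constancy follows from the variance formula for counting process martingales and the innovation theorem (Aalen (1978); Andersen et al. (1993)). It is known that residual distributions and sums of squares are poor measures of overall fit in the Cox model (Lagakos (1981); Therneau and Grambsch (2000)). Work on scoring rules compares the truth with arbitrary forecasts. It provides proper scores based on the hazard rate (Dawid and Musio (2014)) or on the censoring law (Jonkers et al. (2026)), and shows that several popular scores are improper (Rindt et al. (2022)). Our classification concerns a weaker requirement, because the truth competes only with its own reductions. Estimation by pairwise comparisons follows Birgé (2006) and Baraud, Birgé and Sart (2017).

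Section 2 sets out the model, and Section 3 studies losses of one residual. Section 4 presents the pairwise estimator, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2. Sufficient Dimension Reduction and Martingale Residuals

Let $T$ be a failure time, $C$ a censoring time, and $\mathbf X\in\mathbb R^p$ a nonconstant covariate vector. We observe $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=T\wedge C$ and $\delta=1(T\le C)$. With $G(t\,|\,\mathbf x)=\mathrm{pr}(C\ge t\,|\,\mathbf X=\mathbf x)$, we assume throughout that

$$T\perp\!\!\!\perp C\,|\,\mathbf X,\qquad 0<C\le\tau<\infty,\qquad \inf_{\mathbf x}G(\tau\,|\,\mathbf x)>0.\tag{2.1}$$

The conditional hazard $\lambda(t\,|\,\mathbf x)$ of $T$ is always *admissible*, meaning that it is measurable and bounded away from zero and infinity for $t\le\tau$. Let $\Lambda$ be its integral in $t$, and let $S=e^{-\Lambda}$. Write $N_t=1(Y\le t,\delta=1)$, $R_t=1(Y\ge t)$, and $w(t)=E(R_t)$, and let $F_Y$ be the law of $Y$. Time integrals without limits are over $[0,\tau]$.

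For a $p\times d$ matrix $B$ with orthonormal columns, define

$$\lambda_B(t,\mathbf X)=\frac{E\{R_t\lambda(t\,|\,\mathbf X)\,|\,B^{\rm T}\mathbf X\}}{E(R_t\,|\,B^{\rm T}\mathbf X)},\qquad \Lambda_B(t,\mathbf X)=\int_0^t\lambda_B(s,\mathbf X)\,ds.$$

The case $d=0$ is denoted by $B=\emptyset$. For every bounded measurable $u$,

$$E\int_0^tu(s,B^{\rm T}\mathbf X)\,dN_s=E\int_0^tu(s,B^{\rm T}\mathbf X)R_s\lambda_B(s,\mathbf X)\,ds.\tag{2.2}$$

We call $B$ *sufficient* if $\Lambda_B=\Lambda$ on $[0,\tau]$ almost surely. The identity matrix $I_p$ is always sufficient. The central subspace is the smallest sufficient column space. When it exists, we denote its basis by $B_0$ and its dimension by $d_0$.

A *predictor* is a function $A(t,\mathbf x)=\int_0^ta(s,\mathbf x)ds$ with bounded $a$. Its residual is $M^A_t=N_t-A(t\wedge Y,\mathbf X)$. We write $M^B$ for the residual of $\Lambda_B$, and $M$ for that of $\Lambda$.

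Beran's estimator based on $B^{\rm T}\mathbf X$ estimates $\Lambda_B$, whether or not $B$ is sufficient. For $\theta=(B,h)$ and a kernel $\mathcal K$ on $\mathbb R^d$, put $K_{ij}=\mathcal K\{B^{\rm T}(\mathbf X_j-\mathbf X_i)/h\}$ for $j\ne i$, and $K_{ii}=0$. When $d=0$, take $K_{ij}=1(j\ne i)$. The leave-one-out estimator and its residual are

$$\widehat A^\theta_i(t)=\sum_j\int_0^tW_{ij}(s)\,dN_{js},\qquad W_{ij}(s)=\frac{K_{ij}}{\sum_kK_{ik}R_{ks}},\qquad \widehat M^\theta_{it}=N_{it}-\widehat A_i^\theta(t\wedge Y_i),$$

where a ratio with zero denominator is set to zero.

## 3. Losses of a Single Residual

### 3.1. The squared loss

Let $\widehat F_Y$ be the empirical law of $Y$. The criterion of Huang and Chan (2020) and its population version are

$$\mathrm{CV}(B,h)=\frac1n\sum_i\int(\widehat M_{it}^\theta)^2\,d\widehat F_Y(t),\qquad \rho(A)=E\int(M_t^A)^2\,dF_Y(t).$$

**Proposition 1.** *Let $\sigma_0^2=\int E(N_t)\,dF_Y(t)$. Every predictor satisfies*

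$$\rho(A)=\sigma_0^2+2E\int w(s)R_sA(s,\mathbf X)\{a(s,\mathbf X)-\lambda(s\,|\,\mathbf X)\}\,ds.\tag{3.1}$$

*In particular, $\rho(\Lambda_B)=\sigma_0^2$ for every $B$ of every dimension.*

*Proof.* We have $(M_t^A)^2=N_t-2\int_0^tA\,dN+2\int_0^tRAa\,ds$. Taking expectations and integrating over $t$ gives (3.1). For $A=\Lambda_B$, the last term of (3.1) vanishes by (2.2). ∎

Equation (3.2) of Huang and Chan (2020) states instead that $\rho(\Lambda_B)=\sigma_0^2+b_0^2(B)$, where

$$b_0^2(B)=E\int(\Lambda_B-\Lambda)^2(t\wedge Y,\mathbf X)\,dF_Y(t).$$

This would hold if $M_t$ were orthogonal to $M_t^B-M_t$. However, both depend on $Y$, and the cross term equals $-b_0^2(B)$. Their Proposition 2 and Theorem 1 rest on this decomposition. The theorem also assumes the nonsingularity of a matrix that serves as the Hessian of $B\mapsto\rho(\Lambda_B)$, and that Hessian is zero.

The next result shows that the estimator itself can fail. We use the kernel that they recommend, $K(u)=(105/64)(1-3u^2)(1-u^2)^2\,1(|u|\le1)$.

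**Theorem 1.** *Let $\mathbf X$ consist of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Let $C\equiv1$ and $\lambda(t\,|\,\mathbf x)=1-\epsilon x_1^2$, where $\epsilon>0$ is fixed and sufficiently small, so that $B_0=(1,0)^{\rm T}$. Fix $0<\kappa<1/5$, and let $H_n\subseteq[n^{-\kappa},\infty)$ contain a point not exceeding one. If $(\widehat b,\widehat h)$ minimizes $\mathrm{CV}(b,h)$ over unit vectors $b$ and $h\in H_n$, then*

$$\widehat b^{\,\rm T}B_0\to0\quad\text{in probability}.$$

*If $1\in H_n$, then $\widehat h$ exceeds a positive constant with probability tending to one.*

The sets $H_n$ include all of the shrinking windows allowed for $d=1$ by Assumption A3 of Huang and Chan (2020).

**Remark 1.** By (3.1), the population criterion at a positive bandwidth varies with $B$ only through the smoothing bias. This bias can point either way. If $\epsilon$ is small and negative, the proof of Theorem 1 gives $\widehat b\to\pm B_0$. Good performance in particular simulations is therefore compatible with Proposition 1.

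### 3.2. General losses

Let $\phi$ be continuous on $(-\infty,1]$ and continuously differentiable on $(-\infty,0]$, with a one-sided derivative at zero. Define

$$\rho_\phi(B)=E\int\phi(M_t^B)\,dF_Y(t),\qquad D(a)=\phi(1-a)-\phi(-a)-\phi'(-a)\quad(a\ge0).$$

All sufficient $B$ have the same risk $\rho_\phi(I_p)$.

**Theorem 2.** *Fix any law of $(\mathbf X,C)$ that is compatible with (2.1).*

*(a) If $D$ is constant, then $\rho_\phi(B)$ does not depend on $B$, whatever the admissible hazard.*

*(b) Suppose that $C\perp\!\!\!\perp\mathbf X$ and that $D$ is nonincreasing. Then the sufficient $B$ minimize $\rho_\phi$ for every admissible hazard. They are the only minimizers for every admissible hazard if and only if $D$ is strictly decreasing.*

*(c) In every other case, there is an admissible single-index hazard for which $\rho_\phi(\emptyset)<\rho_\phi(I_p)$.*

Part (c) applies to each covariate-dependent censoring law, however weak the dependence, even if $\phi$ is chosen with knowledge of that law.

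**Corollary 1.** *Suppose that $C\perp\!\!\!\perp\mathbf X$. For $\phi(x)=x^3$ and $\phi(x)=e^x$, the minimizers of $\rho_\phi$ are exactly the sufficient $B$. Among the losses $|x|^r$ with $r\ge1$, the square has constant risk. The absolute value never prefers an insufficient $B$, but can produce ties. All other powers fall under Theorem 2(c).*

*Proof.* For $x^3$, $e^x$, $x^2$, and $|x|$, the function $D(a)$ is $1-3a$, $(e-2)e^{-a}$, $1$, and $2(1-a)_+$, respectively. For $|x|^r$, we have $D(a)=|1-a|^r-a^r+ra^{r-1}$. This exceeds $D(0)=1$ for small $a>0$ if $1<r<2$, and tends to infinity with $a$ if $r>2$. ∎

## 4. The Proposed Estimator

We now compare two residuals directly. Let $\omega\ge0$ be a bounded weight function, which will be used to trim regions of low covariate density. For predictors $A$ and $A'$, define

$$\Delta(A,A')=2E\Big\{\omega(\mathbf X)\int w(s)(M^A_s-M^{A'}_s)\,d(M^A_s+M^{A'}_s)\Big\}.$$

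All integrals are pathwise Lebesgue–Stieltjes integrals. By the product rule,

$$2\int_0^t(M^A-M^{A'})\,d(M^A+M^{A'})=(M_t^A)^2-(M_t^{A'})^2+2\int_0^t(M^A\,dM^{A'}-M^{A'}\,dM^A).$$

The last integral is twice the signed (Lévy) area swept out by the planar path $(M^A,M^{A'})$. Thus, $\Delta$ is the difference of the squared-residual criteria, corrected by an area.

**Proposition 2.** *We have $\Delta(A,A')=-\Delta(A',A)$, and every predictor satisfies*

$$\Delta(A,\Lambda)=E\Big\{\omega(\mathbf X)\int(A-\Lambda)^2(t\wedge Y,\mathbf X)\,dF_Y(t)\Big\}.$$

*In particular, $\Delta(\Lambda_B,\Lambda)=b_0^2(B)$ when $\omega\equiv1$.*

*Proof.* Replacing $dN$ by $R\lambda\,ds$ under the expectation gives

$$\Delta(A,A')=2E\Big\{\omega\int wR\,(A-A')(a+a'-2\lambda)\,ds\Big\}.\tag{4.1}$$

For $A'=\Lambda$, use $2\int_0^tR(A-\Lambda)(a-\lambda)\,ds=(A-\Lambda)^2(t\wedge Y,\mathbf X)$. ∎

The truth therefore never loses a comparison, and we look for the candidate whose worst defeat is smallest. With $\omega_i=\omega(\mathbf X_i)$ and $\widehat w(s)=n^{-1}\sum_kR_{ks}$, the sample criterion is

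$$\Delta_n(\theta,\theta')=\frac2n\sum_i\omega_i\int\widehat w(s)(\widehat M^\theta_{is}-\widehat M^{\theta'}_{is})\,d(\widehat M^\theta_{is}+\widehat M^{\theta'}_{is}).$$

This is a finite sum, because the residuals are step functions. In each dimension, we use a radial kernel of a common order $q\ge2$.

**Step a.** Let $\mathcal C_n$ consist of the candidate with $d=0$ and all $(B,h)$ with $1\le d\le p$ and
$$n^{-1/(d+1)}\le h\le n^{-1/(2q+d)}\log n.$$
Choose $\widehat\theta=(\widehat B,\widehat h)\in\mathcal C_n$ to minimize $\sup_{\theta'\in\mathcal C_n}\Delta_n(\theta,\theta')$. Let $\widehat d$ be the dimension of $\widehat B$.

**Step b.** For inference on the subspace, take a smaller bandwidth $g$. Choose $\widetilde B$ to minimize $\sup_{B'}\Delta_n\{(B,g),(B',g)\}$, where $B$ and $B'$ have dimension $\widehat d$.

**Remark 2.** No penalty is added in Step a. The integrand in $\Delta_n$ is right-continuous, so the product rule produces the sum of the squared jumps of Beran's estimator. This sum has order $(nh^d)^{-1}$. Together with the upper limit on $h$, it excludes overfitted dimensions.

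Assumptions A1–A4 are listed in Appendix A.1. They require a compactly supported covariate density, derivatives in $\mathbf x$ up to an unknown integer order $\alpha\le q$, a trimming weight, a rank condition on $\nabla_{\mathbf x}\Lambda$, and a smooth kernel. Censoring may depend on all $p$ covariates.

**Theorem 3.** *Suppose that Assumptions A1–A4 hold. Then*

$$\frac1n\sum_i\omega_i\int\big\{\widehat A_i^{\widehat\theta}(t\wedge Y_i)-\Lambda(t\wedge Y_i\,|\,\mathbf X_i)\big\}^2dt=O_p\{n^{-2\alpha/(2\alpha+d_0)}\}.$$

*If $\alpha>qd_0/(d_0+1)$, and in particular if $\alpha=q$, then $\mathrm{pr}(\widehat d=d_0)\to1$ and $\widehat B\widehat B^{\rm T}\to B_0B_0^{\rm T}$ in probability.*

This is the usual rate for a regression on $d_0$ known covariates (Stone (1982)), although Step a uses neither $\alpha$ nor $d_0$.

For $d_0<p$, complete $B_0$ to an orthogonal matrix $(B_0,B_\perp)$. Parametrize the nearby subspaces by

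$$B(\vartheta)=(B_0+B_\perp\Theta)(I+\Theta^{\rm T}\Theta)^{-1/2},\qquad\vartheta=\mathrm{vec}(\Theta).$$

Let $\dot\Lambda$ and $\dot\lambda$ be the derivatives of $\Lambda_{B(\vartheta)}$ and $\lambda_{B(\vartheta)}$ at $\vartheta=0$. With $v^{\otimes2}=vv^{\rm T}$, define

$$J=E\Big(\omega\int wR\,\dot\Lambda\dot\lambda^{\rm T}ds\Big),\qquad \xi=\omega\dot\Lambda-\frac{E(\omega\dot\Lambda R_s\,|\,B_0^{\rm T}\mathbf X)}{E(R_s\,|\,B_0^{\rm T}\mathbf X)},\qquad \Omega=E\int w^2\xi^{\otimes2}R\lambda\,ds.$$

**Theorem 4.** *Suppose that Assumptions A1–A5 hold, $d_0<p$, and $\alpha=q\ge d_0+2$. Let $g=n^{-\kappa}$ with $1/(2q)<\kappa<1/\max(2d_0+2,d_0+4)$; for example, $\kappa=2/(4q-1)$. Then $J+J^{\rm T}$ is positive definite. With probability tending to one, $\widetilde B$ has dimension $d_0$ and $\Delta_n\{(B,g),(\widetilde B,g)\}>0$ for every other subspace of that dimension. Its coordinate $\widetilde\vartheta$ satisfies*

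$$\sqrt n\,\widetilde\vartheta\xrightarrow{d}\mathcal N\{0,\,J^{-1}\Omega(J^{-1})^{\rm T}\}.$$

## 5. Discussion

The residuals of all subspaces have the same mean square, so least squares cannot rank them. Other losses of one residual can do so in every model only under covariate-independent censoring. The signed area between two residuals separates sufficient from insufficient subspaces under any censoring law satisfying (2.1).

Theorem 2 concerns losses of the residual alone. It does not cover inverse-weighted losses or losses that involve the hazard rate. Theorems 3 and 4 are asymptotic results for global minimax solutions. We have not studied their computation or finite-sample behavior, and we have not justified a forward search over $d$. The root-$n$ result uses a second bandwidth, and we do not claim efficiency. In particular, we do not settle the question of Huang and Chan (2020) of whether one simple criterion can give both the dimension and an efficient estimator.

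## A. Appendix

### A.1. Notation and Assumptions

We write $\lesssim$, $\gtrsim$, and $\asymp$ for inequalities up to constants that are free of $n$ and of the indices. The letters $c$ and $c'$ denote such positive constants. The following conditions are used only for Theorems 3 and 4.

**A1** The vector $\mathbf X$ has a compactly supported density $f$. For an integer $1\le\alpha\le q$, the functions $f$, $\lambda(t\,|\,\cdot)$, and $G(t\,|\,\cdot)$ have continuous derivatives up to order $\alpha$ on $\mathbb R^p$, bounded uniformly in $t$. The hazard is uniformly Lipschitz in $t$.

**A2** The weight $\omega\ge0$ is Lipschitz, and $f>0$ on its compact support $\mathcal X$.

**A3** The hazard depends on $\mathbf x$ only through $B_0^{\rm T}\mathbf x$, and $E\{\omega\int(\nabla_{\mathbf x}\Lambda)^{\otimes2}dt\}$ has rank $d_0\ge1$.

**A4** Each kernel is radial, three times continuously differentiable, and supported in the unit ball. It integrates to one, and its moments of orders $1,\dots,q-1$ vanish.

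**A5** The functions $\lambda$ and $G$, and their first two derivatives in $\mathbf x$, are uniformly Lipschitz in $t\in[0,\tau]$.

Under A1, $\lambda_B=\ell_B/m_B$, where

$$m_B(s,\mathbf x)=\int_{\mathbf z\perp B}(fSG)(s,\mathbf x+\mathbf z)\,d\mathbf z,\qquad \ell_B(s,\mathbf x)=\int_{\mathbf z\perp B}(fSG\lambda)(s,\mathbf x+\mathbf z)\,d\mathbf z.$$

A locally smooth choice of basis for the orthogonal complement of $B$ shows that both functions have $\alpha$ bounded continuous derivatives in $(B,\mathbf x)$. By A2, $m_B\ge c$ on $\mathcal X$. Hence,

$$L(B)=E\Big\{\omega R_\tau\int(\Lambda_B-\Lambda)^2(t,\mathbf X)\,dt\Big\}$$

is continuous in $B$ in each dimension. If $L(B)=0$, then $\Lambda=\Lambda_B$ on the open set $\{\omega>0\}$, so $\nabla_{\mathbf x}\Lambda\in\mathrm{span}(B)$ there. By A3,

$$L(B)=0\ \Longrightarrow\ \mathrm{span}(B_0)\subseteq\mathrm{span}(B).\tag{A.1}$$

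### A.2. Preliminary Lemmas

**Lemma 1.** *Let $\eta$ range over a set of diameter at most $n^c$ in a fixed Euclidean space. Suppose that $|v_\eta|\le1$, $|v_\eta-v_{\eta'}|\le n^c|\eta-\eta'|$, and $E\{v_\eta^2(\mathbf X)\}\le\sigma_\eta^2$, where $\sigma_\eta^2\ge n^{-1}\log n$. With probability tending to one, for all $\eta$ and $s$,*

$$\Big|\frac1n\sum_jv_\eta(\mathbf X_j)R_{js}-E\{v_\eta(\mathbf X)R_s\}\Big|\lesssim\sigma_\eta\Big(\frac{\log n}n\Big)^{1/2}.$$

*The same holds with $N$ in place of $R$.*

*Proof.* Take a grid of mesh $n^{-c-1}$ for $\eta$. The indicators are monotone in $s$, so they are covered by $O(n)$ brackets of probability at most $1/n$. Apply Bernstein's inequality to the polynomially many pairs of a grid point and a bracket endpoint. The same inequality shows that every bracket has empirical mass $O(n^{-1}\log n)$, which controls the discretization error. ∎

Put $\varepsilon(h)=h^\alpha+\{\log n/(nh^d)\}^{1/2}$. For $d=0$, read $h^d$ as one and $h^\alpha$ as zero. For $B=B_0$, define

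$$\beta_i(s)=\sum_jW_{ij}(s)R_{js}\{\lambda(s\,|\,\mathbf X_j)-\lambda(s\,|\,\mathbf X_i)\}.$$

**Lemma 2.** *Under A1–A4, the following hold on an event $\mathcal E_n$ of probability tending to one, uniformly in $\theta\in\mathcal C_n$, in time, and in $i$ with $\mathbf X_i\in\mathcal X$.*

*(a) Every ball of radius $h$ contains $O(nh^d)$ of the points $B^{\rm T}\mathbf X_j$, and*
$$|W_{ij}|\lesssim(nh^d)^{-1}1\{|B^{\rm T}(\mathbf X_j-\mathbf X_i)|\le h\}.$$
*Moreover, $\widehat w(\tau)\ge c$ and $n^{-1}\sum_j\omega_jR_{j\tau}\ge c$.*

*(b) $|\widehat A_i^\theta(t)-\Lambda_B(t,\mathbf X_i)|\lesssim\varepsilon(h)$, which tends to zero uniformly on $\mathcal C_n$.*

*(c) For $B=B_0$, $|\beta_i(s)|\lesssim h^\alpha+h\,\varepsilon(h)$.*

*Proof.* The density of $B^{\rm T}\mathbf X$ is bounded uniformly in $B$. Lemma 1, applied to a Lipschitz bump function at $s=0$, gives the counts in (a). Put

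$$\widehat m_i=\frac1{nh^d}\sum_jK_{ij}R_j,\qquad \widehat H_i=\frac1{nh^d}\sum_jK_{ij}N_j,\qquad H_B=\int_0^\cdot\ell_B\,ds.$$

Lemma 1 with $\sigma_\eta^2\asymp h^d$ and Taylor's theorem show that $\widehat m_i-m_B$ and $\widehat H_i-H_B$ are $O\{\varepsilon(h)\}$. Omitting subject $i$ costs only $O\{(nh^d)^{-1}\}$. This and the law of large numbers complete (a). Next,

$$\widehat A_i^\theta-\Lambda_B=\int_0^\cdot(\widehat m_i^{-1}-m_B^{-1})\,d\widehat H_i+\int_0^\cdot m_B^{-1}\,d(\widehat H_i-H_B).\tag{A.2}$$

The total variation of $\widehat H_i$ is bounded, and $m_B^{-1}$ is bounded and monotone in time. Integration by parts in the second term proves (b).

In (c), the hazard difference is $O(h)$ whenever $K_{ij}\neq0$. The normalized numerator $\widehat m_i\beta_i$ has mean $O(h^\alpha)$ given $\mathbf X_i$, and Lemma 1 bounds its fluctuation by $O\{h\varepsilon(h)\}$. ∎

The processes $M_j$ are orthogonal martingales for the filtration generated by all $(\mathbf X_j,C_j)$ and the past of all $N_j$. Write $\lambda_j=\lambda(\cdot\,|\,\mathbf X_j)$.

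**Lemma 3.** *Let the $\xi_j$ be predictable with $|\xi_j|\le c$. For $0<u\le1/c$ and $x>0$, with probability at least $1-2e^{-x}$,*

$$\Big|\sum_j\int\xi_j\,dM_j\Big|\le u\sum_j\int\xi_j^2R_j\lambda_j\,ds+\frac xu.$$

*Proof.* The process $\exp\{\sum_j\int_0^tu\xi_j\,dN_j-\sum_j\int_0^t(e^{u\xi_j}-1)R_j\lambda_j\,ds\}$ is a nonnegative local martingale starting at one. Apply Markov's inequality and the bound $e^y-1-y\le y^2$ for $|y|\le1$. Then repeat with $-\xi_j$. ∎

For $B=B_0$ and $\mathbf X_i\in\mathcal X$, on $\mathcal E_n$ we have

$$d\widehat A_i-\lambda_i\,ds=\sum_jW_{ij}\,dM_j+\beta_i\,ds.\tag{A.3}$$

Thus, for predictable $z_i$,

$$\sum_i\omega_i\int\widehat wz_i\,d\widehat M_i=\sum_j\int\widehat w\,\xi_j\,dM_j-\sum_i\omega_i\int\widehat wz_iR_i\beta_i\,ds,\tag{A.4}$$

where $\xi_j=\omega_jz_j-\sum_i\omega_iz_iR_iW_{ij}$. By Lemma 2(a), the matrix $(|W_{ij}|)$, restricted to rows with $\mathbf X_i\in\mathcal X$, has bounded row and column sums. Consequently,

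$$\max_j|\xi_j|\lesssim\max_i\omega_i|z_i|,\qquad \sum_j|\xi_j|^2\lesssim\sum_i\omega_i|z_i|^2.\tag{A.5}$$

The last lemma concerns the kernel of Theorem 1. Put $\psi(h)=\min(h^2,h^{-2})$ and

$$\gamma(h)=\int_0^1\frac{\int_{-1}^1(u^2-v^2)K\{(v-u)/h\}\,dv}{\int_{-1}^1K\{(v-u)/h\}\,dv}\,du.$$

**Lemma 4.** *Uniformly in $h>0$ and $|u|\le1$, we have $\int_{-1}^1K\{(v-u)/h\}dv\asymp\min(h,1)$ and $\gamma(h)\asymp\psi(h)$. In particular, $\gamma(h)>0$.*

*Proof.* Drop the factor $105/64$, and put $k_j(a)=\int_0^az^jK(z)dz$. Then

$$k_1(a)-k_1(1)=\frac{(1-a^2)_+^3(9a^2-1)}{24},\qquad k_2(a)=\frac{a^3(1-a^2)_+^3}3.$$

The kernel is positive and strictly decreasing on $[0,3^{-1/2})$, and nonpositive afterwards. Also, $k_0(1/3)<0.28<32/105=k_0(1)$. Hence, $k_0(a)\asymp\min(a,1)$, which gives the first claim.

Substitute $a=(1-u)/h$ and $a'=2/h-a\ge a$. Then $\gamma(h)=-h^3\int_0^{1/h}(F_1/F_0)\,da$, where

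$$F_0=k_0(a)+k_0(a'),\qquad F_1=(a'-a)\{k_1(a)-k_1(a')\}+k_2(a)+k_2(a').$$

The antisymmetry of $u^2-v^2$ gives $\int_0^{1/h}F_1\,da=0$.

For $a<\min(1/3,a')$,

$$dF_1/da=2\{k_1(a')-k_1(a)\}+aa'\{K(a)-K(a')\}>0.$$

For $1/3\le a\le a'$, write $24F_1=(1-a^2)_+^3P(a,a')+(1-a'^2)_+^3P(a',a)$, where $P(a,a')=(a'-a)(9a^2-1)+8a^3$. Clearly, $P(a,a')\ge0$. For fixed $a'\le1$, the function $P(a',a)$ is linear in $a$, with values $a'-a'^3$ at $a=0$ and $8a'^3$ at $a=a'$. Thus, $F_1\ge0$ in this range. It follows that there is an $a_*\in(0,1/3]$ such that $F_1<0$ before $a_*$ and $F_1\ge0$ after it.

Next, $dF_0/da=K(a)-K(a')>0$ for $a<\min(3^{-1/2},a')$. For $3^{-1/2}\le a\le a'$, we have $k_0(a)\ge k_0(1)>k_0(a_*)$ and $k_0(a')\ge k_0(2/h-a_*)$. Hence, $F_0-F_0(a_*)$ is negative before $a_*$ and positive after it. Therefore,

$$\gamma(h)=h^3\int_0^{1/h}F_1\Big\{\frac1{F_0(a_*)}-\frac1{F_0}\Big\}\,da>0.$$

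As $h\to0$,

$$h^{-2}\gamma(h)\to-2\int_0^1\frac{k_1(a)-k_1(1)}{k_0(a)+k_0(1)}\,da.$$

The numerator integrates to $-k_2(1)=0$, so the same argument with $a_*=1/3$ shows that this limit is positive. As $h\to\infty$, the expansion $K(z)=1-5z^2+O(z^4)$ gives $h^2\gamma(h)\to4/9$. Continuity completes the proof. ∎

### A.3. Proof of Theorem 1

*Proof.* For a unit vector $b$, the index $U=b^{\rm T}\mathbf X$ is uniform on $[-1,1]$. Moreover, $X_1=b_1U+b_2(1-U^2)^{1/2}\cos\varphi$, where $\varphi$ is an independent uniform angle. Put $y=b_1^2$ and

$$\bar R(s,u)=E(R_s\,|\,U=u)=e^{-s}E(e^{\epsilon sX_1^2}\,|\,U=u),\qquad \mu(s,u)=\frac{E(X_1^2e^{\epsilon sX_1^2}\,|\,U=u)}{E(e^{\epsilon sX_1^2}\,|\,U=u)}.$$

Then $\lambda_b=1-\epsilon\mu$. The conditional expectations are entire functions of $b_1u$ and $b_2(1-u^2)^{1/2}$, and are even in each. Hence, $\bar R$ and $\mu$ are smooth in $(s,u,y,\epsilon)$. At $\epsilon=0$,

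$$\bar R=e^{-s},\qquad \mu=\tfrac12(3y-1)u^2+\tfrac12(1-y).$$

The first step is to study the population criterion at bandwidth $h$. Replacing the kernel sums in Beran's estimator by their expectations gives the predictor $A_{b,h}$ with hazard $\lambda_b+\epsilon\eta$, where

$$\eta(s,u)=\frac{\int_{-1}^1K\{(v-u)/h\}\bar R(s,v)\{\mu(s,u)-\mu(s,v)\}\,dv}{\int_{-1}^1K\{(v-u)/h\}\bar R(s,v)\,dv}.$$

For small $|\epsilon|$, the denominator is of exact order $\min(h,1)$. This follows from Lemma 4, because $\bar R=e^{-s}+O(\epsilon)$ and $\int_{-1}^1|K\{(v-u)/h\}|dv\lesssim\min(h,1)$. Write $\rho(b,h)=\rho(A_{b,h})$. By (3.1),

$$\rho(b,h)-\sigma_0^2=\epsilon\,\Phi(y,h,\epsilon),\qquad \Phi=\int_0^1\!\int_{-1}^1w\bar RA_{b,h}\,\eta\,du\,ds.$$

In particular, $\Phi(y,h,0)=c_0(3y-1)\gamma(h)$, where $c_0=\int_0^1se^{-2s}ds$.

We claim that $\partial_\epsilon\Phi$ and $\partial_\epsilon\partial_y\Phi$ are $O\{\psi(h)\}$. For $h\le2$, the function $\eta$ and its derivatives in $(y,\epsilon)$ are $O(h)$. By the symmetry of $K$, they are $O(h^2)$ when $|u|\le1-h$. Their integrals over $u$ are therefore $O(h^2)$, and the other factors have bounded derivatives. For $h\ge2$, the function $\Phi$ is smooth in $(y,\epsilon,h^{-2})$. It vanishes at $h^{-2}=0$, by Proposition 1 with $B=\emptyset$. This proves the claim.

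By Lemma 4, for small $|\epsilon|$ we now have $\partial_y\Phi\asymp\psi(h)$ and $-\Phi(0,h,\epsilon)\asymp\Phi(1,h,\epsilon)\asymp\psi(h)$. Fix such an $\epsilon>0$, and let $e_2=(0,1)^{\rm T}$. Then

$$\rho(b,h)-\rho(e_2,h)\asymp b_1^2\psi(h),\qquad \sigma_0^2-\rho(e_2,h)\asymp\psi(h).\tag{A.6}$$

The second step is to pass to the sample. Apply Lemma 1 with index $(b,u,1/h)$ and $\sigma_\eta^2\asymp\min(h,1)$. Use the decomposition (A.2), with the expected kernel sums in place of $m_B$ and $H_B$, and with all sums normalized by $\min(h,1)$. These expected sums are uniformly Lipschitz in time. It follows that

$$\widehat A_i^\theta(t)-A_{b,h}(t,\mathbf X_i)=O_p\{(n^{\kappa-1}\log n)^{1/2}\},$$

uniformly in $i$, $t$, $b$, and $h\ge n^{-\kappa}$. After this substitution, $\mathrm{CV}$ is a V-statistic of order two with a bounded kernel. By the bounded differences inequality on a polynomial grid, it is uniformly within $O_p\{(n^{-1}\log n)^{1/2}\}$ of $\rho(b,h)$. Because $\kappa<1/5$,

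$$\sup_{b,\ h\ge n^{-\kappa}}|\mathrm{CV}(b,h)-\rho(b,h)|=o_p(n^{-2\kappa}).$$

Take $h'\in H_n\cap(0,1]$, so that $\psi(h')\ge n^{-2\kappa}$. Then

$$\rho(e_2,\widehat h)\le\rho(\widehat b,\widehat h)\le\rho(e_2,h')+o_p(n^{-2\kappa}).$$

By (A.6), $\psi(\widehat h)\gtrsim\psi(h')$ with probability tending to one. For $h'=1$, this is the assertion on $\widehat h$. Finally, comparing $(\widehat b,\widehat h)$ with $(e_2,\widehat h)$ gives $\widehat b_1^2\psi(\widehat h)=o_p(n^{-2\kappa})$. Hence, $\widehat b_1\to0$ in probability. ∎

### A.4. Proof of Theorem 2

*Proof.* Along each path,

$$\phi(M_t^B)=\phi(0)+\int_0^t\{\phi(1-\Lambda_B)-\phi(-\Lambda_B)\}\,dN-\int_0^t\phi'(-\Lambda_B)R\lambda_B\,ds.$$

Let $\Psi(a)=\int_0^aD$ and $V=Y\wedge Y'$, where primes on random variables denote an independent copy. By (2.2),

$$\rho_\phi(B)-\phi(0)=E\int_0^{Y'}D(\Lambda_B)R\lambda_B\,ds=E\,\Psi\{\Lambda_B(V,\mathbf X)\}.\tag{A.7}$$

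If $D$ is constant, this equals $D\sigma_0^2$, which proves (a). Below, $G(t)=\mathrm{pr}(C\ge t)$.

*Covariate-independent censoring.* Here, $S_B=e^{-\Lambda_B}$ equals $E(S\,|\,B^{\rm T}\mathbf X)$. Let $\mathcal U(z)=\int_z^1D(-\log v)\,dv$, and let $\nu$ be the law of $Y'\wedge C$. Conditioning on $(B^{\rm T}\mathbf X,C,Y')$ in (A.7) gives

$$\rho_\phi(B)=\phi(0)+\int E\,\mathcal U\{S_B(t,\mathbf X)\}\,d\nu(t).$$

The measure $\nu$ dominates a positive multiple of Lebesgue measure on $[0,\tau]$. The function $\mathcal U$ is concave, or strictly concave, exactly when $D$ is nonincreasing, or strictly decreasing. Jensen's inequality proves the first assertion of (b) and the sufficiency of strict monotonicity.

For the converses, take a half-space $\mathcal H$ with $\pi_0=\mathrm{pr}(\mathbf X\in\mathcal H)\in(0,1)$. Given $z_0\in(0,1)$ and a small $\epsilon>0$, choose $t_1\in(0,\tau)$ with $\mathrm{pr}(t_1<C<\tau)\le\epsilon$. Let $\bar S$ interpolate $(0,1)$, $(t_1,z_0+2\epsilon)$, and $(\tau,z_0)$ linearly, and set

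$$S(t\,|\,\mathbf x)=\bar S(t)+\epsilon\,\frac{(t-t_1)_+}{\tau-t_1}\{1_{\mathcal H}(\mathbf x)-\pi_0\}.$$

This model has an admissible single-index hazard, and $\emptyset$ is not sufficient. Moreover,

$$\rho_\phi(I_p)-\rho_\phi(\emptyset)=\int\big[E\,\mathcal U\{S(t\,|\,\mathbf X)\}-\mathcal U\{\bar S(t)\}\big]\,d\nu(t).\tag{A.8}$$

If $D$ is nonincreasing but not strictly decreasing, choose $z_0$ inside an interval on which $\mathcal U$ is affine. Then (A.8) is zero for small $\epsilon$, which completes (b).

If $D$ fails to be nonincreasing, then $\mathcal U(z)-cz^2$ is not concave for some $c>0$. After subtraction of a suitable chord, this function has an interior local minimum $z_0$. Thus, near $z_0$,

$$\mathcal U(z)\ge\mathcal U(z_0)+\mathcal U'(z_0)(z-z_0)+c(z-z_0)^2.$$

The integrand of (A.8) is zero on $[0,t_1]$. It is uniformly $o(\epsilon)$ on $(t_1,\tau)$, a set of $\nu$-measure at most $4\epsilon$. At $\tau$, it is at least $c\pi_0(1-\pi_0)\epsilon^2$, and $\nu(\{\tau\})=G(\tau)^2z_0>0$. Hence, (A.8) is positive for small $\epsilon$.

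*Covariate-dependent censoring.* Suppose that $D$ is not constant and that $C$ is not independent of $\mathbf X$. By the Cramér–Wold device, there are a half-space $\mathcal H$ and a time $t_0\in(0,\tau]$ with $\pi(t_0)\ne\pi_0$, where

$$\pi(t)=\mathrm{pr}(\mathbf X\in\mathcal H\,|\,C\ge t),\qquad\pi_0=\mathrm{pr}(\mathbf X\in\mathcal H).$$

Consider the hazard $\lambda_*(t)+\epsilon k(t)1_{\mathcal H}(\mathbf x)$, with $\lambda_*$ admissible and $k$ bounded. Then $\lambda_\emptyset=\lambda_*+\epsilon k\pi+O(\epsilon^2)$. The law of $(V,\mathbf X)$ is continuous in total variation at $\epsilon=0$. Thus, (A.7) gives

$$\rho_\phi(I_p)-\rho_\phi(\emptyset)=\epsilon\int k\zeta\,ds+o(\epsilon),\qquad \zeta(s)=E_0\big[D\{\Lambda_*(V)\}\{1_{\mathcal H}(\mathbf X)-\pi(s)\}1(V\ge s)\big],$$

where $E_0$ refers to $\epsilon=0$. It suffices to find a $\lambda_*$ for which $\zeta$ is not almost everywhere zero, because we may then take $k=\zeta$.

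Suppose that there is none. Put $C_2=C\wedge C'$ and

$$\Xi(a)=D(a)e^{-2a}+2\int_0^aD(v)e^{-2v}dv.$$

Under $E_0$, the time $T\wedge T'$ has hazard $2\lambda_*$ and is independent of $(\mathbf X,C_2)$. Hence,

$$E_0\big[D\{\Lambda_*(V)\}1(V\ge s)\,|\,\mathbf X,C_2\big]=1(C_2\ge s)\Big[\Xi\{\Lambda_*(C_2)\}-2\int_0^{\Lambda_*(s)}D(v)e^{-2v}dv\Big].$$

Letting $s\downarrow0$ along zeros of $\zeta$ shows that, for every admissible $\lambda_*$,

$$E\big[\Xi\{\Lambda_*(C_2)\}\{1_{\mathcal H}(\mathbf X)-\pi_0\}\big]=0.$$

For $0<a_1<a_2$, let $\Lambda_*$ converge boundedly and pointwise to the function that equals $a_1$ on $(0,t_0)$ and $a_2$ on $[t_0,\tau]$. In the limit,

$$\{\Xi(a_2)-\Xi(a_1)\}\,G(t_0)^2\{\pi(t_0)-\pi_0\}=0.$$

Thus, $\Xi$ is constant. Its definition then shows that $D$ is differentiable with $D'=0$, which is a contradiction. ∎

### A.5. Proof of Theorem 3

*Proof.* Put $r_n=n^{-\alpha/(2\alpha+d_0)}$ and $\theta_*=(B_0,n^{-1/(2\alpha+d_0)})\in\mathcal C_n$. An asterisk marks quantities computed at $\theta_*$. We work on $\mathcal E_n$. For a candidate $\theta$, define

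$$Z_i(t)=(\widehat A_i^\theta-\widehat A_i^*)(t\wedge Y_i),\qquad \zeta(t)=\frac1n\sum_i\omega_iZ_i(t)^2,\qquad \|Z\|^2=\int\zeta(t)\,dt.$$

Write $[F]_s=F(s)-F(s-)$, and define the nonnegative bilinear form

$$Q(F,F')=\frac1n\sum_i\omega_i\sum_s\widehat w(s)R_{is}[F_i]_s[F_i']_s,\qquad Q(F)=Q(F,F).$$

The first step is to show that

$$Q(\widehat A^\theta)\asymp(nh^d)^{-1}\quad\text{uniformly on }\mathcal C_n.\tag{A.9}$$

Failure times are almost surely distinct. By Lemma 2(a), $\widehat A_i^\theta$ has $O(nh^d)$ jumps, each of size $O\{(nh^d)^{-1}\}$, which gives the upper bound. By Lemma 2(b), these jumps sum to at least a positive constant. The Cauchy–Schwarz inequality, applied to the subjects with $R_{i\tau}=1$, gives the lower bound.

The second step is to show that, with probability tending to one,

$$\Delta_n(\theta,\theta_*)\ge c\{\|Z\|^2+Q(Z)\}-c'r_n^2\quad\text{for all }\theta\in\mathcal C_n.\tag{A.10}$$

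On $\mathcal E_n$, both sides are Lipschitz in $(B,h)$ with constants polynomial in $n$. It therefore suffices to treat a deterministic grid of polynomial size.

We have $\widehat M_i^\theta=\widehat M_i^*-Z_i$ and $2\int_0^tZ_i\,dZ_i=Z_i(t)^2+\sum_{s\le t}[Z_i]_s^2$. Because subject $i$ is left out, $Z_i$ and $N_i$ have no common jump. Hence,

$$\Delta_n(\theta,\theta_*)=\int\zeta\,d\widehat F_Y+Q(Z)+4Q(Z,\widehat A^*)-4I,\tag{A.11}$$

where $I=n^{-1}\sum_i\omega_i\int\widehat w(s)Z_i(s-)\,d\widehat M^*_{is}$. By (A.9),

$$4|Q(Z,\widehat A^*)|\le\tfrac14Q(Z)+O(r_n^2).$$

We use Lemma 3 twice, taking $x$ to be a multiple of $\log n$ that is large enough for a union bound over the grid. The integrands are bounded on $\mathcal E_n$. Truncating them at this bound preserves predictability and changes nothing on $\mathcal E_n$.

First, apply (A.4) and (A.5) with $z_i(s)=Z_i(s-)$. Lemma 2(c) gives $|\beta_i^*|\lesssim r_n$. Thus, for any small fixed $u>0$,

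$$|I|\lesssim u\|Z\|^2+\frac{\log n}{nu}+r_n\|Z\|,$$

with an implied constant that does not depend on $u$.

Second, take $\xi_j(s)=\zeta(s-)$ for every $j$, and put $\bar N=n^{-1}\sum_jN_j$. Because $n^{-1}\sum_jR_j\lambda_j\ge c$,

$$\int\zeta(s-)\,d\bar N_s\ge c\|Z\|^2-O(n^{-1}\log n).$$

On the other hand, $Z_i(s-)^2\le2Z_i(s)^2+2[Z_i]_s^2$ and $d\bar N\le d\widehat F_Y$. Therefore,

$$\int\zeta(s-)\,d\bar N_s\le2\int\zeta\,d\widehat F_Y+O\{Q(Z)/n\}.$$

Substituting these bounds into (A.11) and taking $u$ small proves (A.10), because $n^{-1}\log n=o(r_n^2)$.

The third step uses antisymmetry. By (A.10), $\sup_\theta\Delta_n(\theta_*,\theta)\le c'r_n^2$. The definition of $\widehat\theta$ then gives $\Delta_n(\widehat\theta,\theta_*)\le c'r_n^2$. A second use of (A.10) yields

$$\|Z\|^2+Q(Z)\lesssim r_n^2\quad\text{at }\theta=\widehat\theta.\tag{A.12}$$

In (A.3) at $\theta_*$, the drift is $O(r_n)$. After $W_{ij}$ is truncated at the bound of Lemma 2(a), the martingale term has second moment $O(r_n^2)$. Together with (A.12), this proves the stated rate.

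By Lemma 2(b) and the uniform law of large numbers, $\|Z\|^2\ge L(B)-o_p(1)$ uniformly on $\mathcal C_n$. Hence, $L(\widehat B)\to0$ in probability. By (A.1) and compactness, $\mathrm{pr}(\widehat d\ge d_0)\to1$ and $(I_p-\widehat B\widehat B^{\rm T})B_0\to0$ in probability.

Finally, (A.9) and (A.12) give $(n\widehat h^{\widehat d})^{-1}\lesssim r_n^2$. If $\widehat d>d_0$, the upper limit on $h$ gives

$$(n\widehat h^{\widehat d})^{-1}\ge n^{-2q/(2q+d_0+1)}(\log n)^{-p}.$$

These bounds are incompatible for large $n$ when $\alpha>qd_0/(d_0+1)$. ∎

### A.6. Proof of Theorem 4

*Proof.* By Theorem 3, we may fix $d=d_0$. Write $\Delta_n(\vartheta,\vartheta')$ and $\Delta(\vartheta,\vartheta')$ for the criteria in local coordinates, and $\partial$ for differentiation in $\vartheta$. Put $\varepsilon_n=\varepsilon(g)$. The conditions on $\kappa$ place $(B,g)$ in $\mathcal C_n$ for large $n$, and give

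$$g^{-2}\varepsilon_n\to0,\qquad g^q+\varepsilon_n^2+(ng^{d+1})^{-1}=o(n^{-1/2}).\tag{A.13}$$

*Nonsingularity.* The product rule gives

$$\Sigma:=J+J^{\rm T}=E\Big\{\omega\int\dot\Lambda(t\wedge Y,\mathbf X)^{\otimes2}\,dF_Y(t)\Big\}.$$

If $\vartheta^{\rm T}\Sigma\vartheta=0$, then $\vartheta^{\rm T}\dot\Lambda=0$ on $[0,\tau]\times\{\omega>0\}$. The columns of $B_\perp-uB_0\Theta^{\rm T}$ are orthogonal to $B(u\vartheta)$, so that $(B_\perp^{\rm T}-u\Theta B_0^{\rm T})\nabla_{\mathbf x}\Lambda_{B(u\vartheta)}=0$. Differentiating at $u=0$ gives

$$\Theta B_0^{\rm T}\nabla_{\mathbf x}\Lambda=B_\perp^{\rm T}\nabla_{\mathbf x}(\vartheta^{\rm T}\dot\Lambda)=0\quad\text{on }\{\omega>0\}.$$

By A3, $\Theta=0$. Thus, $\Sigma$ is positive definite and $J$ is invertible.

*Convergence of two derivatives.* Let $k\le2$, and let $\vartheta$ lie in a fixed small ball. Lemma 1 for the differentiated kernel, and Taylor's theorem of order $q-k$, show that $\partial^k(\widehat m_i-m_B)$ and $\partial^k(\widehat H_i-H_B)$ are uniformly $O_p(g^{-k}\varepsilon_n)$. The total variation of $\partial^k\widehat H_i$ is $O_p(g^{-k})$. By A5, the functions $\partial^k(m_B^{-1})$ have bounded variation in time. Differentiating (A.2) therefore gives

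$$\sup_t|\partial^k(\widehat A_i-\Lambda_B)|=O_p(g^{-k}\varepsilon_n),\qquad \int|d\,\partial^k\widehat A_i|=O_p(g^{-k}),\tag{A.14}$$

uniformly in $\vartheta$ and in $i$ with $\mathbf X_i\in\mathcal X$.

A derivative of $\Delta_n$ of total order at most two is a linear combination of $\omega$-weighted averages of

$$\int\widehat w\,\partial^j\widehat A_i\,dN_i\qquad\text{and}\qquad\int\widehat wR_i\,\partial^j\widehat A_i\;d\,\partial^k\widehat A_i,\qquad j+k\le2,$$

with each factor evaluated at $\vartheta$ or $\vartheta'$. Replace the integrand $\partial^j\widehat A_i$ by its limit. Then replace the integrator by its limit, using integration by parts. By (A.14), the total error is $O_p(g^{-2}\varepsilon_n)$.

The uniform law of large numbers now shows that $\Delta_n$ and its first two derivatives converge in probability to those of $\Delta$, uniformly near $(0,0)$. The argument without derivatives gives uniform convergence over all pairs of $d$-dimensional subspaces.

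*The score.* Let $\partial_1$ act on the first argument, and define

$$\mathcal S_n(\vartheta)=\tfrac14\partial_1\Delta_n(\vartheta,\vartheta)=-\frac1n\sum_i\omega_i\int\widehat w\,\partial\widehat A_i\,d\widehat M_i.$$

At $\vartheta=0$, replace $\partial\widehat A_i(s)$ by the predictable process $z_i(s)=\partial\widehat A_i(s-)$. By (A.14) and Lemma 2(a), the error is $O_p\{(ng^{d+1})^{-1}\}=o_p(n^{-1/2})$. We can then apply (A.4).

In the integrand $\xi_j$ of (A.4), replace $z_i$ by $\dot\Lambda(s,\mathbf X_i)$ and $\widehat m_i$ by $m_{B_0}(s,\mathbf X_i)$. The error is uniformly $o_p(1)$. The sum over $i$ becomes a kernel average of $R_{is}\chi(s,\mathbf X_i)$, where $\chi=\omega\dot\Lambda/m_{B_0}$ is Lipschitz and is set to zero outside $\mathcal X$. Lemma 1 gives $\max_j\sup_s|\xi_j(s)-\xi(s,\mathbf X_j)|=o_p(1)$. By Lenglart's inequality, the martingale term of (A.4), divided by $n$, equals

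$$\frac1n\sum_j\int w(s)\xi(s,\mathbf X_j)\,dM_{js}+o_p(n^{-1/2}).$$

Make the same replacements in the drift term, and replace $\widehat w$ by $w$. By Lemma 2(c) and (A.13), the error is $O_p\{g^{-1}\varepsilon_n(g^q+g\varepsilon_n)\}=o_p(n^{-1/2})$. What remains is $n^{-2}\sum_{i\ne j}u_{ij}$, where

$$u_{ij}=g^{-d}K_{ij}\int w\,\chi(s,\mathbf X_i)R_{is}R_{js}(\lambda_j-\lambda_i)\,ds.$$

We have $E(u_{ij})=O(g^q)$ and $|u_{ij}|\lesssim g^{1-d}1\{|B_0^{\rm T}(\mathbf X_i-\mathbf X_j)|\le g\}$. Hence, both conditional means of $u_{ij}$ are $O(g)$, and its second moment is $O(g^{2-d})$. The variance of the double average is $O(g^2/n+g^{2-d}/n^2)=o(1/n)$. The drift is therefore negligible, and

$$-\sqrt n\,\mathcal S_n(0)\xrightarrow{d}\mathcal N(0,\Omega).\tag{A.15}$$

*The minimax solution.* By (4.1), the Jacobian of $\mathcal S_n$ converges uniformly to a continuous function with value $J$ at zero. Also, $\partial_1^2\Delta(0,0)=2\Sigma$. Take a sufficiently small closed ball $\mathcal B$ about zero. With probability tending to one, $\vartheta\mapsto\vartheta-J^{-1}\mathcal S_n(\vartheta)$ is a contraction of $\mathcal B$ into itself. Its fixed point $\bar\vartheta$ is a root of $\mathcal S_n$, and

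$$\bar\vartheta=-J^{-1}\mathcal S_n(0)+o_p(n^{-1/2}).\tag{A.16}$$

With probability tending to one, $\vartheta\mapsto\Delta_n(\vartheta,\bar\vartheta)$ is strictly convex on $\mathcal B$. Its value and gradient vanish at $\bar\vartheta$, so it is positive elsewhere on $\mathcal B$. For subspaces outside $\mathcal B$, the comparison with $B(\bar\vartheta)$ converges uniformly to $\Delta(\Lambda_B,\Lambda)\gtrsim L(B)$. By (A.1) and compactness, this limit is bounded away from zero.

Thus, $B(\bar\vartheta)$ strictly defeats every other subspace of dimension $d_0$. Its minimax value is zero, and every other subspace has a positive value. Hence, $\widetilde\vartheta=\bar\vartheta$, and the theorem follows from (A.15) and (A.16). ∎
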